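# Weak Consistency and Instance Checking for Functional and Unary Inclusion Dependencies: The Tractability Frontier under Tuple-Deletion Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the data complexity of two reasoning tasks over inconsistent databases under tuple-deletion semantics. The classification covers every fixed set of functional dependencies (with nonempty left-hand sides) and unary inclusion dependencies, cyclic or not. Weak consistency, which asks whether given facts can be kept together in some repair, is either in PTIME or NP-complete. Instance checking, which asks whether a fact is kept in every repair, is first-order rewritable, or in PTIME and NL-hard, or coNP-hard. The case that applies can be determined from the constraints in polynomial time. The two frontiers are incomparable, and both contain schemas whose tractability rests on bipartite matching.

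## 1 Introduction

*Consistent query answering (CQA)* [3] extracts reliable information from a database that violates its constraints. Under *tuple-deletion semantics* [6], it does so by reasoning about the *repairs* of the database, which are its maximal consistent subsets.

Marconi and Rosati [16] studied this semantics for a very general language of dependencies. They obtained tractable and first-order rewritable cases from three conditions: linearity, acyclicity and forward determinism. Their lower bounds show that a class contains *some* hard set of constraints. A database designer, however, has one particular schema, and needs to know whether *that* schema is hard.

We answer this question for all schemas consisting of *functional dependencies (FDs)* with nonempty left-hand sides and *unary inclusion dependencies (UINDs)*. These include every combination of primary keys, further keys and single-column foreign keys. Even the simplest such schemas fall outside the linear and forward-deterministic classes: FDs are not linear, and a foreign key ceases to be forward-deterministic when the referenced key is violated.

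We consider the following problems from [16]:

1. *weak consistency*: can a given set of facts be extended to a consistent subset of the database?
2. *instance checking*: does a given fact belong to every repair?
3. *IntRep-entailment*: is a query true in the intersection of all repairs?

Problem (2) is CQA for ground atoms. It is a special case of (3), and an algorithm for it solves (3) for every first-order query.

We define three syntactic conditions on a set $\Sigma$ of FDs and UINDs, all decidable in polynomial time, and prove the following (Theorems 1 and 2).

- Weak consistency is in PTIME if $\Sigma$ is *routable*, and NP-complete otherwise.
- Instance checking is in PTIME if $\Sigma$ is *orderly*, and coNP-hard otherwise.
- Instance checking is first-order (FO) rewritable if and only if $\Sigma$ is *strictly orderly*.

Table 1 shows that all six combinations occur. In particular, the intersection of the repairs can be FO-definable while weak consistency is NP-complete. Thus the method of [16], which rewrites queries through a weak consistency test, does not reach all rewritable schemas.

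| FDs on $R$ | UIND | Weak consistency | Instance checking |
|---|---|---|---|
| $B\to A$ | $S[1]\subseteq R[A]$ | in PTIME | FO-rewritable |
| $A\to B,\ B\to A$ | $S[1]\subseteq R[A]$ | in PTIME | in PTIME, NL-hard |
| $A\to B,\ B\to A$ | $R[B]\subseteq R[A]$ | in PTIME | coNP-hard |
| $B\to C$ | $S[1]\subseteq R[A]$ | NP-complete | FO-rewritable |
| $A\to B,\ B\to C$ | $S[1]\subseteq R[A]$ | NP-complete | in PTIME, NL-hard |
| $A$, $B$, $C$ are keys | $S[1]\subseteq R[A]$ | NP-complete | coNP-hard |

*Table 1: Instances of the classification (data complexity). The relation is $R(A,B)$ in the first three rows and $R(A,B,C)$ in the others.*

Section 2 discusses related work. Section 3 defines the three conditions, and Section 4 states the main theorems. Section 5 proves the lower bounds. Sections 6 and 7 give the algorithms for weak consistency and for entailment, and Section 8 concludes.

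## 2 Related work

The closest work is by Chomicki and Marcinkowski [6]. They proved that ground queries are tractable under foreign keys when each relation has a single key. They also exhibited particular sets of FDs and inclusion dependencies for which CQA is coNP-hard or $\Pi^p_2$-hard. Bounds for further classes appear in [1, 4, 15, 16, 17]. These results do not determine the complexity of each individual schema.

Classifications of individual problems are known in neighbouring settings. Hannula and Hella [9] classify unary inclusions over one relation, without FDs. Koutris and Wijsen treat self-join-free queries under primary keys [11] and multiple keys [12], without inclusions. Hannula and Wijsen [10] characterize FO rewritability for primary keys and unary foreign keys, under symmetric-difference repairs. For FDs alone, chains of left-hand sides and bipartite matching govern the counting of repairs [14], optimal repairs [13] and the consistency of uncertain cells [8]. Our Definition 2 resembles the simplification procedure of [13].

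We borrow several tools. The saturation step and the use of column cardinalities to build finite models are due to Cosmadakis, Kanellakis and Vardi [7]; see also [2]. The two-coloured matching problem of Section 5.4 appears in [6]. The merging arguments of Section 6 adapt the theorems of Mendelsohn and Dulmage [18] and Pym [19].

## 3 Preliminaries

### 3.1 Databases and dependencies

A *database* is a finite set of facts. A *position* $p$ is an attribute of a relation, and that relation is denoted by $\mathrm{rel}(p)$. We write $\beta[p]$ and $\beta[X]$ for projections of a fact, and $J[p]$ and $J[X]$ for projections of a set of facts. An FD has the form $X\to Y$, where $X\neq\emptyset$. A UIND $p\subseteq q$ holds in $J$ if $J[p]\subseteq J[q]$. Throughout, $\Sigma$ is a finite set of such FDs and UINDs.

Let $\mathrm{cl}(X)$ be the closure of a set $X$ of positions of one relation under the FDs. The set $X$ is *closed* if $\mathrm{cl}(X)=X$, and *open* otherwise. A *determinant* is a minimal open set. A set containing no determinant is closed.

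Two facts of one relation *conflict* if together they violate an FD. This happens exactly when the set of positions on which they agree is open.

Let $\sqsubseteq$ be the reflexive and transitive closure of the UINDs. We call $q$ a *target* of $p$ if $p\sqsubseteq q$ and $p\neq q$. We write $p\equiv q$ if $p\sqsubseteq q\sqsubseteq p$, and $p\leftrightarrow q$ if $\mathrm{cl}(\{p\})=\mathrm{cl}(\{q\})$.

**Saturation.** Let $\preceq$ be the least preorder such that $p\preceq q$ whenever $p\sqsubseteq q$ or $p\in\mathrm{cl}(\{q\})$. In a consistent database $J$, $p\preceq q$ implies $|J[p]|\le |J[q]|$. An inclusion or a surjection between finite sets of equal size is a bijection. Hence, if $q\preceq p$, we may add $q\subseteq p$ when $p\sqsubseteq q$, and add $p\to q$ when $p\in\mathrm{cl}(\{q\})$. These steps preserve the consistent databases and reach a fixpoint in polynomial time. *From now on, $\Sigma$ is saturated in this way.*

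Consider the bipartite multigraph whose vertices are the $\leftrightarrow$-classes and the $\equiv$-classes, with each position as an edge between its two classes. A *bijective cycle* is a cycle in this multigraph. It consists of distinct positions
$$q_1\leftrightarrow p_1\equiv q_2\leftrightarrow p_2\equiv\dots\equiv q_h\leftrightarrow p_h\equiv q_1\qquad(h\ge1).$$

### 3.2 Entries, rivals and exits

An *entry* is a position that is a target of some position. A *port* is a determinant or a singleton $\{q\}$ with $q$ an entry. We identify $q$ with $\{q\}$. Let $E$ be a port of a relation $R$.

- A *rival* of $E$ is a determinant $Y$ of $R$ with $E\not\subseteq Y$.
- A *link* of $E$ is a pair $(p,r)$, where $p\notin E$ is a position of $R$ and $r$ is a target of $p$. The link leads from $E$ to the entry $r$.
- An entry is *risky* if it has a rival. It is *critical* if zero or more links lead from it to a risky entry.
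- An *exit* is a link that leads to a critical entry.

Intuitively, a fact is added in order to supply a value at a port. Rivals describe the conflicts that this can cause directly, and exits describe those that it can cause through further additions. We repeatedly use two immediate properties. Proper subsets of a port are closed. Two facts that differ on a port can conflict only if they agree on one of its rivals.

**Definition 1.** A port $E$ is *thin* if it has at most one rival and at most one exit, every rival $Y$ satisfies $E\subseteq\mathrm{cl}(Y)$, and for every exit $(p,r)$ the set $\{p\}$ is a rival.

In particular, a thin critical entry is risky.

**Definition 2.** Let $q$ be a position, let $C$ be a closed set of positions of $\mathrm{rel}(q)$, and let $\mathcal X$ be the family of minimal open supersets of $C$. We say that $q$ is *resolvable over $C$* if one of the following holds.

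- **(A)** Every member of $\mathcal X$ contains $q$.
- **(B)** $\mathcal X=\{X\}$, $q\notin X$, and $q$ is resolvable over $\mathrm{cl}(X)$.
- **(C)** $\mathcal X=\{X,Y\}$, $q\in Y\setminus X$, $X\subseteq\mathrm{cl}(Y)$, and every open superset of $\mathrm{cl}(X)$ contains $q$.

The three rules exclude each other. The recursion terminates because $C$ grows.

### 3.3 Subclasses of dependencies

**Definition 3.** $\Sigma$ is *routable* if:

- **(W1)** every entry is thin;
- **(W2)** every rival of an entry contains all other entries of the same relation;
- **(W3)** exits of two different entries never lead to the same entry.

**Definition 4.** $\Sigma$ is *orderly* if:

- **(O1)** every risky entry is resolvable over $\emptyset$;
- **(O2)** every port reachable by zero or more exits from a rival of an entry is thin;
- **(O3)** if $(p,r)$ is an exit of a risky entry, then $p$ belongs to every determinant of $\mathrm{rel}(p)$;
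- **(O4)** every entry has at most one exit;
- **(O5)** the exits of entries form no cycle.

It is *strictly orderly* if, in addition, the links of entries form no cycle and rule (C) is never used in (O1).

These conditions can be tested in time polynomial in $\Sigma$. Indeed, each minimal open superset of $C$ has the form $C\cup X$ for the left-hand side $X$ of an FD.

**Example 1.** Take $R(A,B)$ with $A\to B$ and $B\to A$, and $U(K,L)$ with $L\to K$. Let $S[1]\subseteq R[A]$ and $R[B]\subseteq U[K]$. The entries are $A$ and $K$, with rivals $\{B\}$ and $\{L\}$, and $A$ has the exit $(B,K)$. This set is routable. It violates (O3), because $\{A\}$ is a determinant. Without $A\to B$ it is strictly orderly.

## 4 Repairs and Decision Problems

A *repair* of a database $D$ is a maximal subset of $D$ that satisfies $\Sigma$. The intersection of the repairs is $\mathsf{intRep}_\Sigma(D)$. A set $D'\subseteq D$ is *weakly consistent* if some consistent subset of $D$ contains it. *Instance checking* asks whether a fact belongs to $\mathsf{intRep}_\Sigma(D)$. *IntRep-entailment* asks whether a domain-independent FO sentence holds in $\mathsf{intRep}_\Sigma(D)$. All bounds concern data complexity.

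**Theorem 1.** *Let $\Sigma$ be a saturated set of FDs with nonempty left-hand sides and UINDs. Weak consistency is in PTIME if $\Sigma$ is routable, and NP-complete otherwise.*

**Theorem 2.** *Let $\Sigma$ be as in Theorem 1.*

1. *If $\Sigma$ is strictly orderly, then $\mathsf{intRep}_\Sigma(D)$ is FO-definable in $D$. Hence IntRep-entailment is FO-rewritable for every query.*
2. *If $\Sigma$ is orderly but not strictly orderly, then IntRep-entailment is in PTIME for every query. For some fixed fact, instance checking is NL-hard under $\mathrm{AC}^0$ reductions, and hence is not FO-rewritable.*
3. *If $\Sigma$ is not orderly, then instance checking is coNP-hard for some fixed fact.*

Weak consistency is clearly in NP, so Theorem 1 follows from Theorems 3 and 6 below. Theorem 2 follows from Theorems 4, 5 and 7.

Both algorithms start by disposing of the entries that are not critical. Let $G$ be the greatest subset of $D$ that satisfies the UINDs. It is computed by repeatedly deleting violating facts. A fact $\beta$ *requests* the pair $(\beta[p],q)$ for each of its positions $p$ and each critical target $q$ of $p$. A set $J$ *meets* $(v,q)$ if $v\in J[q]$. We call $J$ *sound* if $J\subseteq G$, $J$ is conflict-free, and $J$ meets all requests of its facts.

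**Lemma 1.** *A set is weakly consistent if and only if it is contained in a sound set. Hence the repairs are the maximal sound sets.*

*Proof.* Consistent subsets of $D$ are sound. Conversely, let $J$ be sound, and let $v\in J[p]\setminus J[q]$ for a target $q$ of $p$. Then $q$ is not critical. Choose $\beta\in G$ with $\beta[q]=v$. Since $q$ has no rival, $\beta$ conflicts with no fact of $J$.

Since $q$ has no exit, every request of $\beta$ has the form $(v,r)$ with $p\sqsubseteq q\sqsubseteq r$. The set $J$ already meets it. So $J\cup\{\beta\}$ is sound, and repeating this step yields a consistent set. ∎

## 5 Lower bounds

Our reductions must work inside an arbitrary schema, whose other dependencies could interfere with a gadget. We first show how to neutralize those dependencies.

### 5.1 Skeletons

A *skeleton* is a database $K$ together with a set $\Lambda$ of pairs $(v,q)$ that contains all pairs with $v\in K[q]$. Unless stated otherwise, $\Lambda$ contains only these pairs. A set $J\subseteq K$ is *admissible* if it is conflict-free and
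$$v\in J[p],\quad p\sqsubseteq q,\quad (v,q)\in\Lambda\qquad\Longrightarrow\qquad v\in J[q].$$
Thus, by default, a UIND applies only to constants that occur in $K$ on both of its sides.

Let $\ell$ be the number of positions and let $k=4\ell$. Let $\rho(p)$ be the number of positions $r$ with $p\preceq r$ and $r\not\preceq p$. For $m\ge1$, put
$$\delta_p=mk^{\rho(p)+1},\qquad N=mk^{\ell+1},\qquad n_p=N-\delta_p.$$
The numbers $n_p$ are at least $2m$, and are constant on $\equiv$-classes and on $\leftrightarrow$-classes. By saturation, $n_q\ge n_p+2m$ whenever $p\sqsubseteq q$ and $p\not\equiv q$.

**Lemma 2.** *Let the integers $d_p\in[0,m]$ be constant on $\leftrightarrow$-classes. There is a conflict-free database $P$ with $|P[p]|=n_p-d_p$ for all $p$.*

*Proof.* Treat each relation separately. For its $\leftrightarrow$-classes $Z$, define integers $\lambda_Z$ by the triangular system
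$$\sum_{Z:\ p\in\mathrm{cl}(Z)}\lambda_Z=\delta_p+d_p.$$
We show by induction on $\rho(p)$ that $0\le\lambda_{[p]}\le2\delta_p$, where $[p]$ is the class of $p$. If $p\in\mathrm{cl}(\{r\})$ and $r\notin[p]$, saturation gives $\rho(r)<\rho(p)$. So the terms other than $\lambda_{[p]}$ are nonnegative and sum to at most $2\ell\delta_p/k=\delta_p/2$. Since $d_p\le\delta_p$, the bounds follow. They also give $2\sum_Z\lambda_Z\le N$.

For each $Z$, take $\lambda_Z$ pairs of facts that agree exactly on $\mathrm{cl}(Z)$. The two facts of a pair may coincide. Add $N-2\sum_Z\lambda_Z$ single facts, and use fresh constants for each pair and each single fact. The result is conflict-free and has $N-\delta_p-d_p$ values at $p$. ∎

Renaming the values of $P$ injectively, separately at each position, keeps it conflict-free.

**Lemma 3.** *Let $(K,\Lambda)$ be a skeleton.*

*(a) One can compute in polynomial time a database $D\supseteq K$ in which a subset of $K$ is weakly consistent if and only if it has an admissible superset.*

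*(b) If $\Sigma$ has no bijective cycle, one can compute in $\mathrm{AC}^0$ a database $D\supseteq K$ whose repairs, intersected with $K$, are exactly the maximal admissible sets.*

*Proof.* In both constructions, no fact of $D\setminus K$ has $v$ at $q$ for a pair $(v,q)\in\Lambda$. Hence every consistent subset of $D$ intersects $K$ in an admissible set.

(a) Let $m$ bound the number of constants of $K$, and take new constants $c_1,\dots,c_N$. Add to $K$ every fact whose value at each position $p$ is either some $c_i$ or a constant $v$ of $K$ with $(v,p)\notin\Lambda$.

Let $J$ be admissible, and put
$$O_p=\bigcup_{r\sqsubseteq p}J[r],\qquad V_p=O_p\cup\{c_1,\dots,c_{n_p-|O_p|}\}.$$
Then $|V_p|=n_p$, and $p\sqsubseteq q$ implies $V_p\subseteq V_q$. The numbers $d_p=|J[p]|$ are constant on $\leftrightarrow$-classes, since $J$ is conflict-free. Apply Lemma 2 and rename $P[p]$ onto $V_p\setminus J[p]$. Facts of $P$ agree nowhere with facts of $J$, so $J\cup P$ is consistent. By admissibility, $v\in O_p\setminus J[p]$ implies $(v,p)\notin\Lambda$. Hence $P\subseteq D$.

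(b) A *cap* for $(v,q)$ is a conflict-free database in which $v$ occurs exactly at position $q$, and all other constants are private and satisfy all UINDs. We first show that caps exist.

The multigraph of Section 3.1 is a forest. Delete the edge $q$. Put $d_r=1$ for the edges $r$ in the resulting component of the $\equiv$-class of $q$, and $d_r=0$ for all other positions, including $q$. Then $d$ is constant on $\leftrightarrow$-classes. With $m=1$, put $t_q=n_q-1$ and $t_r=n_r-d_r$ for $r\ne q$. Then $t$ is constant on $\equiv$-classes and monotone along $\sqsubseteq$. Apply Lemma 2. Rename $P[q]$ onto $\{v,c_1,\dots,c_{t_q}\}$ and every other $P[r]$ onto $\{c_1,\dots,c_{t_r}\}$. This is a cap of constant size.

Let $D$ consist of $K$ and a private cap for each $(v,q)\notin\Lambda$ with $v$ a constant of $K$. Facts of caps conflict with nothing in $D$. For admissible $J$, let $\widehat J$ consist of $J$ and the caps for those $(v,q)$ with $v\in J[p]$ for some $p\sqsubseteq q$. This set is consistent. So a maximal admissible set is the intersection of some repair with $K$.

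Conversely, let $M$ be a repair and let $J\supseteq M\cap K$ be admissible. Then $M\cup\widehat J$ is consistent, so $J=M\cap K$. ∎

**Conventions.** We describe facts by giving *labels* to positions. Equal labels at the same position denote the same constant. Constants at different positions are different, unless we say that a constant is *passed* from a position to a target. Unspecified positions receive fresh constants, and separate gadgets use separate labels.

Let $r_1,\dots,r_h$ be entries, where $(p_j,r_{j+1})$ is a link of $r_j$. A *wire* from $v_1$ to $v_h$ consists of $h-1$ facts. The $j$-th fact has $v_j$ at $r_j$ and $v_{j+1}$ at $p_j$, and $v_{j+1}$ is passed to $r_{j+1}$. The intermediate constants are fresh. If $h=1$, the wire is empty and $v_1=v_h$.

For each critical entry $r$, fix a sequence of exits from $r$ to a risky entry $r^*$, and fix a rival of $r^*$. A *tail from $v$ at $r$ with resource $z$* is a wire along this sequence, starting with $v$, followed by one more fact. That fact has the last constant of the wire at $r^*$ and the label $z$ on the rival.

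An admissible set containing a fact that passes $v$ to $r$ contains the whole tail. Tails at $r$ from different constants conflict exactly when they have the same resource.

### 5.2 Covering values at a port

We use the following form of *Independent Transversal (IT)*. The input is a digraph whose vertices are partitioned into *blocks*, such that:

- all in-degrees and out-degrees are at most one, and no vertex is isolated;
- vertices of the same block lie in different weak components;
- there is at most one arc from any block to any other.

The question is whether one can choose a vertex in every block so that no two chosen vertices are adjacent.

This problem is NP-hard. Satisfiability is NP-hard when each variable occurs at most three times [20], and we may assume that each occurs with both signs. Take the occurrences as vertices and the clauses as blocks. Joining complementary occurrences gives disjoint paths, which we orient. Now replace each arc $y\to y'$ by arcs $y\to z$ and $z'\to y'$, where $\{z,z'\}$ is a new block. This preserves solvability and ensures the three conditions.

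**Lemma 4.** *Let $E$ be a port from which a port that is not thin is reachable by zero or more exits. From an instance of IT one can compute in polynomial time a skeleton and a set $V$ of $E$-values, whose constants are not passed, such that the instance is solvable if and only if $V\subseteq J[E]$ for some admissible $J$.*

*Proof.* Call the blocks and the arcs *demands*, and let $s(d)\in\{\text{block},\text{arc}\}$ be the kind of a demand $d$. An *option* is a pair $(d,y)$, where $y$ is a vertex of $d$. Two options *clash* if they have the same vertex and demands of different kinds. The instance is solvable exactly when one option per demand can be chosen without a clash. Here an arc chooses an endpoint that is left out of the transversal.

Suppose first that $E$ itself is not thin. We give each option $(d,y)$ a fact whose $E$-value depends only on $d$ and determines $d$. The set $V$ consists of these values. In each case below, clashing options cannot occur together in an admissible set, while a clash-free choice, with its tails if any, is admissible.

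*Case 1: a rival $Y$ has $E\not\subseteq\mathrm{cl}(Y)$.* The label of position $r$ is a tuple. It includes $y$ if $r\notin E$, includes $s(d)$ if $r\notin Y$, and includes $d$ if $r\notin\mathrm{cl}(Y)$.

Consider options of different demands. If their vertices differ, they agree on a proper subset of $E$, which is closed. If they clash, they agree exactly on $Y$. Otherwise they agree exactly on $\mathrm{cl}(Y)$.

*Case 2: there are two rivals $Y_1,Y_2$.* For an arc $d$, let $\mathrm{row}(d)$ and $\mathrm{col}(d)$ be the blocks of its first and second endpoint. For a block $d$, let both be $d$. Together they determine $d$. The label of $r$ includes $y$ if $r\notin E$, includes $\mathrm{col}(d)$ if $r\notin Y_1$, and includes $\mathrm{row}(d)$ if $r\notin Y_2$.

Options with different demands and different vertices again agree on a proper subset of $E$. For a fixed vertex, the block option agrees with that of the outgoing arc exactly on $Y_1$, and with that of the incoming arc exactly on $Y_2$. The two arc options agree exactly on the closed set $Y_1\cap Y_2$.

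*Case 3: there is an exit $(p,r)$ and $\{p\}$ is not a rival.* Then $\{p\}$ is closed. Use the label $d$ on $E$ and the label $(y,s(d))$ at $p$. Pass each of the latter constants to one tail at $r$ with resource $y$. Options of different demands agree at most on $p$, and clashing options force conflicting tails.

*Case 4: there are two exits.* Use the label $d$ on $E$. Unless $d$ is the incoming arc of $y$, attach a tail through the first exit with resource $(y,1)$. Unless $d$ is the outgoing arc of $y$, attach a tail through the second exit with resource $(y,2)$. Exactly the clashing options have conflicting tails.

Finally, suppose that one or more exits lead from $E$ to an entry $q$ that is not thin. Build the skeleton for $q$. For each required value $v$ at $q$, add a fact with a new label on $E$, and connect it through the first exit and a wire to $v$. Require the new $E$-values instead. Each new fact forces the corresponding $v$ at $q$, and the added facts conflict with nothing. ∎

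### 5.3 Weak consistency

**Theorem 3.** *If $\Sigma$ is not routable, weak consistency is NP-hard.*

*Proof.* To require a value $v$ at an entry $q$, put into $D'$ an otherwise fresh fact that passes $v$ to $q$. These facts conflict with nothing. By Lemma 3(a), it suffices to show that meeting such requirements by an admissible set is NP-hard. If (W1) fails, this is Lemma 4.

Otherwise we reduce from 3-dimensional matching, with triples $(x,y,z)$ over three disjoint sets of size $n$.

Suppose that (W2) fails. Then a determinant $Y$ omits two entries $q_1,q_2$, and by (W1) both lie in $\mathrm{cl}(Y)$. Represent each triple by a fact with $x$ at $q_1$, $y$ at $q_2$ and $z$ on $Y$.

Suppose instead that only (W3) fails, with exits $(p_1,r)$ of $q_1$ and $(p_2,r)$ of $q_2$. Then $p_1\neq p_2$, since otherwise the rival $\{p_1\}$ of $q_1$ would omit $q_2$. Represent a triple $t$ by a fact with $x$ at $q_1$ and $t$ at $p_1$, and a fact with $y$ at $q_2$ and $t$ at $p_2$. Both pass the same constant $t$ to one tail at $r$ with resource $z$.

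In both cases, require every $x$ at $q_1$ and every $y$ at $q_2$. An admissible set meeting the requirements uses at most one triple for each $z$. These at most $n$ triples cover all $x$ and all $y$, so they form a perfect matching. Conversely, the facts representing a perfect matching agree nowhere and form an admissible set together with $D'$. ∎

### 5.4 Instance checking

For a 3-CNF formula $\varphi$, define a bipartite graph $H_\varphi$ as follows.

- For each variable $x$, a vertex $z_x$ has *black* edges to the literals $x$ and $\neg x$.
- For each clause, two *hubs* have black edges to its three literal occurrences.
- A *red* edge joins each literal to each of its occurrences.

A black matching covers at most one literal of each variable and at most two occurrences of each clause. Any such choice can be realized. Hence $\varphi$ is satisfiable exactly when some black matching touches every red edge.

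**Theorem 4.** *If $\Sigma$ is not orderly, instance checking is coNP-hard for some fixed fact.*

*Proof.* Each reduction produces a fact $\alpha$ that is missing from some repair exactly when the source instance is solvable. Renaming constants makes $\alpha$ fixed.

**Step 0: there is a bijective cycle.** Let it be $q_1,p_1,\dots,q_h,p_h$. Direct the black edges of $H_\varphi$ both ways, and the red edges from literals to occurrences. Add vertices $s,t$, arcs from $s$ to all literals, arcs from all occurrences to $t$, and the arc $(t,s)$.

Represent an arc $(u,v)$ by the fact of $\mathrm{rel}(p_1)$ with the constant $v$ at $p_1$ and the constant $u$ everywhere else. In every other relation, put the fact $(u,\dots,u)$ for each vertex $u$. These diagonal facts conflict with nothing. Let $\alpha$ represent $(t,s)$.

In a consistent subset $J$, distinct arcs have distinct sources and distinct destinations, because $q_1\leftrightarrow p_1$. Moreover, $J[p_1]=J[q_2]=J[p_2]=\dots=J[q_1]$. So the arcs of $J$ form vertex-disjoint cycles. Conversely, vertex-disjoint cycles, with the diagonal facts of their vertices, are consistent. Thus the arc sets of repairs are the maximal packings of cycles.

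Cycles avoiding $(t,s)$ use only black arcs. A packing of them covers at most one literal per variable and two occurrences per clause, and every black matching gives such a packing. Every cycle through $(t,s)$ uses a red arc, and every red arc lies on a 4-cycle through $(t,s)$. Hence some maximal packing omits $(t,s)$ exactly when $\varphi$ is satisfiable.

From now on there is no bijective cycle. By Lemma 3(b), we may reason about maximal admissible sets.

In Steps 1–4, certain facts are *marked* by a common constant $a$ at an entry $q$, and $\alpha$ is an otherwise fresh fact passing $a$ to $q$. A maximal admissible set contains $\alpha$ exactly when it contains a marked fact. If marked facts pass no other constants, any marked fact without a conflict can be added together with $\alpha$. In that situation:

> $(\dagger)$ Some maximal admissible set omits $\alpha$ if and only if some admissible set of unmarked facts conflicts with every marked fact.

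**Step 1: (O2) fails for a rival $X$ of an entry $q$.** Apply Lemma 4 to $X$. For each value in $V$, add a marked fact with that $X$-value. It conflicts with an unmarked fact exactly when they agree on $X$. Now apply $(\dagger)$.

**Step 2: (O1) fails for $q$.** Follow rule (B) for as long as possible. We reach a closed set $C$ for which $|\mathcal X|\ge2$, some $X\in\mathcal X$ omits $q$, and rule (C) fails. All facts below other than $\alpha$ belong to $\mathrm{rel}(q)$ and agree on $C$. So an agreement set is closed whenever it contains no member of $\mathcal X$.

*(i) Another $Y\in\mathcal X$ omits $q$.* Represent each edge of $H_\varphi$ by a fact with its left endpoint on $X\setminus Y$, its right endpoint on $Y\setminus X$, and a fixed label on $X\cap Y$. Mark the red edges. A black edge conflicts with another edge exactly when they share an endpoint. Apply $(\dagger)$.

*(ii) $|\mathcal X|\ge3$, or some $Y\in\mathcal X$ has $X\not\subseteq\mathrm{cl}(Y)$.* Use Case 2 or Case 1 of Lemma 4, with $E=X$ and other members of $\mathcal X$ in place of the rivals. Those constructions give fixed labels to the positions of $C$, so their verification is unchanged. Continue as in Step 1.

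*(iii) Neither applies.* Then $\mathcal X=\{X,Y\}$, $q\in Y$, $X\subseteq\mathrm{cl}(Y)$, and some open set $W\supseteq\mathrm{cl}(X)$ omits $q$. We reduce from IT. For each vertex $y$ and incident arc $e$, create a fact $b_{y,e}$ with these labels:

| positions | $X\cap Y$ | $X\setminus Y$ | $\mathrm{cl}(X)\setminus X$ | $Y\setminus\mathrm{cl}(X)$ |
|---|---|---|---|---|
| label | fixed | block of $y$ | component of $y$ | $e$ |

Add a marked fact $m_{y,e}$ that agrees with $b_{y,e}$ exactly on $W$.

Two unmarked facts of the same vertex agree exactly on $\mathrm{cl}(X)$, and do not conflict. Those of different vertices in one block agree exactly on $X$, and conflict. For facts of different blocks, the agreement set does not contain $X$, and contains $Y$ exactly when their arcs coincide. So they conflict exactly in that case.

The unmarked facts conflicting with $m_{y,e}$ are $b_{y,e}$ and the facts of the other vertices in the block of $y$. Hence a conflict-free set of unmarked facts conflicts with all marked facts exactly when, in each block, it contains all the facts $b_{y,e}$ of one vertex $y$. Such a set exists exactly when the IT instance is solvable. Apply $(\dagger)$.

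**A gadget.** We may now assume (O1) and (O2). Let $r$ be a risky entry. By (O1) it has one rival $X$, and its relation has at most one further determinant $Y$, which contains $r$. Given a family $\mathcal C$ of nonempty sets of constants, create for each $c\in\mathcal C$ and $v\in c$ a fact $g(v,c)$ with $v$ at $r$, as follows.

- *Type 1: $X$ is the only determinant.* Give $g(v,c)$ the label $c$ on $X$.
- *Type 2: there is a second determinant $Y$.* Give $g(v,c)$ a fixed label on $X\cap Y$ and the label $(v,c)$ on $X\setminus Y$. For $1\le j<|c|$, add a *guard* with the same $X$-value and with the label $(c,j)$ on $Y\setminus X$.

Call $v$ *free* for a set $J$ if some $g(v,c)$ conflicts with no fact of $J$. The gadget has two properties.

**(G1)** *For conflict-free $J$, every $c\in\mathcal C$ contains a free constant.*

In Type 1, conflicts occur only between facts with the same $c$. Take the one in $J$, or any one if there is none. In Type 2, $J$ contains at most $|c|-1$ guards for $c$. So some $g(v,c)$ can conflict only with facts $g(v,c')$ of $J$, and $v$ is free in either case.

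**(G2)** *If $T$ intersects every $c\in\mathcal C$, there is a conflict-free set $B$ of gadget facts such that every constant free for $B$ lies in $T\cap B[r]$. In Type 2, the guards of $B$ alone leave only constants of $T$ free.*

Choose $v_c\in T\cap c$ for each $c$. In Type 1, take the facts $g(v_c,c)$. In Type 2, guard all $(v,c)$ with $v\ne v_c$, using distinct indices $j$ within each $c$. Then, for each chosen constant $v$, add one fact $g(v,c)$ with $v=v_c$.

**Step 3: (O3) fails for the exit $(p,r)$ of a risky entry $q$.** Let $X$ be the rival of $q$. If $p\notin X$, then (O2) makes $\{p\}$ a determinant, which would be a second rival of $q$. So $p\in X\setminus Y$, where $Y$ is the second determinant.

We reduce from IT. For each vertex $y$ in a block $b$, create a marked fact $m_y$ with a fixed label on $X\cap Y$ and the label $y$ on $X\setminus Y$. For $1\le j<|b|$, add an unmarked *competitor* of $m_y$ with the same $X$-value and the label $(b,j)$ on $Y\setminus X$. Pass their common constant at $p$ along a wire to $r^*$. At $r^*$, place the gadget for the family of arcs, identifying each vertex with the end of its wire.

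Given an independent transversal, apply (G2) to its complement. For each free vertex, add to $B$ its wire and one competitor, using distinct indices within each block. This set is admissible. No admissible superset contains any $m_y$, because either $m_y$ has a competitor in the set or $y$ is not free.

Conversely, let $J$ be maximal and omit $\alpha$. Every block has a vertex $y$ with no competitor in $J$. Such a vertex is not free: otherwise we could add $\alpha$, $m_y$, its wire and a fact $g(y,c)$. By (G1), no arc joins two such vertices. So the instance is solvable.

**Step 4: an entry $q$ has two exits $(p_1,r_1)$ and $(p_2,r_2)$.** We reduce from IT. For each vertex $y$, create a marked fact $m_y$ with a wire through each exit, ending at $r_1^*$ and $r_2^*$ respectively. Place the gadget for the blocks at $r_1^*$, and the gadget for the arcs at $r_2^*$.

Let $J$ be maximal and omit $\alpha$. No vertex is free in both gadgets, since we could otherwise add its marked fact, both wires, two gadget facts and $\alpha$. By (G1), the vertices free in the first gadget contain an independent transversal.

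Conversely, apply (G2) to a transversal in the first gadget and to its complement in the second. For a gadget of Type 2, keep only the guards. No vertex is then free in both gadgets. It remains to extend the chosen facts to an admissible set. No such extension can contain a marked fact, since that would force its vertex to be free in both.

Only a gadget of Type 1 needs attention; say it is the first. Let $r_1=s_1,\dots,s_h=r_1^*$ be the entries along its wires. We claim that, for some $j$, the constants passed to $s_j$ occur at no target of $s_j$. Then the parts of the wires from $s_j$ onwards, taken for the chosen facts $g(v,c)$, give the required extension.

Suppose the claim fails. We show by induction that every $s_j$ has a critical target.

- If $p_1=p_2$, then $s_1\sqsubseteq p_1$ or $s_1\sqsubseteq r_2$. In both cases $r_2$ is a critical target of $s_1$.
- If $p_1\ne p_2$, then $p_1$ is a target of $s_1$. It is critical because it has the exit $(p_2,r_2)$.
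- Let $(p,s_{j+1})$ be the link used after $s_j$. Then $p$ is a target of $s_{j+1}$. It is critical because $s_j$ has a critical target.

So the rival of $s_h$ has an exit through $s_h$. In Type 1, that rival has no rival of its own and is therefore not thin. This contradicts (O2) and proves the claim.

**Step 5: only (O5) fails.** By (O4), a cycle of exits contains a risky entry $q$. Let $X$ be its rival and $(p,r)$ its exit. By (O3), $p\in X$ and $\{q\}$ is closed.

We reduce from 3-SAT. The *nodes* are the literals and occurrences of $H_\varphi$, and two further nodes $s,t$. A *slot* is an $X$-value, and different slots share no constants. There is a slot for each $z_x$ and each hub. There is also a slot $\sigma_w$ for each node $w$, whose constant at $p$ is passed along a wire around the cycle to the constant $w$ at $q$. If $r=q$, that constant is $w$ itself.

Write $f(u,\sigma)$ for a fact with $u$ at $q$ and with $X$-value $\sigma$. Two such facts conflict exactly when they use the same slot. An admissible set that uses $\sigma_w$ has $w$ at $q$. Create the following facts:

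- $\alpha=f(t,\sigma_s)$;
- for each occurrence $o$ of a literal $l$, the facts $f(s,\sigma_o)$ and $f(o,\sigma_l)$, and $f(o,h)$ for both hubs $h$ of its clause;
- for each literal $l$ of a variable $x$, the facts $f(l,\sigma_t)$ and $f(l,z_x)$;
- on each $\sigma_o$ and each $\sigma_l$, a *filler* with a fresh constant at $q$.

Suppose $\varphi$ is satisfiable. Put each true literal on its slot $z_x$. In each clause, select a true occurrence and put the other two on the hubs. For every node $w$ so placed, add the filler and the wire of $\sigma_w$. This set is admissible. An admissible superset containing $\alpha$ would contain $f(s,\sigma_o)$ for a selected occurrence $o$, and would then need a fact with $o$ at $q$. But the hubs of $o$ and the slot of its literal are taken.

Conversely, let $J$ be maximal and omit $\alpha$. Then $J$ does not use $\sigma_t$. Call $l$ true if $f(l,z_x)\in J$. Each clause has an occurrence $o$ that is on no hub. Suppose its literal $l$ is not true. Then $l\notin J[q]$, so $\sigma_l$ is unused. Hence $o\notin J[q]$, so $\sigma_o$ is unused. We can therefore add $\alpha$, $f(s,\sigma_o)$, $f(o,\sigma_l)$, $f(l,\sigma_t)$ and their wires, a contradiction. So $\varphi$ is satisfiable. ∎

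**Theorem 5.** *If $\Sigma$ is orderly but not strictly orderly, instance checking is NL-hard under $\mathrm{AC}^0$ reductions for some fixed fact.*

*Proof.* A bijective cycle would give a cycle of exits, so Lemma 3(b) applies.

Suppose rule (C) is used for a risky entry $q$, with sets $X,Y$. Represent the edges of a bipartite graph with sides of equal size as in Step 2(i), all unmarked. Add a marked fact with the $X$-value of each left vertex. By $(\dagger)$, some repair omits $\alpha$ exactly when the graph has a perfect matching. That problem is NL-hard [5], and NL is closed under complement.

Otherwise the links form a cycle through some entry $q$. By (O5), no entry on it is critical. Take an acyclic digraph with a source $s$ and a sink $t$. For each arc $(u,v)$, create a wire from $u$ to $v$ that goes once around the cycle. Let $\alpha$ be an otherwise fresh fact passing $s$ to $q$. Put $(u,q)$ into $\Lambda$ for all vertices $u\ne t$.

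If $t$ is not reachable from $s$, no admissible set contains $\alpha$. If it is reachable, take any admissible set and add $\alpha$. Then add the facts along a path to $t$, stopping when the next required value is already present. Each of these facts supplies a new value at an entry without rivals, so no conflict arises. Hence every maximal admissible set contains $\alpha$. ∎

## 6 Checking weak consistency

For a thin port $E$ with rival $Y_E$, two facts with different $E$-values conflict exactly when they have the same $Y_E$-value. This leads to a matching problem.

Let $\mathcal P$ be a set of thin ports, each having a rival. Assume that their exits lead to pairwise different members of $\mathcal P$. For each $E\in\mathcal P$, let $G_E$ be a set of facts of its relation and $V_E$ a set of $E$-values. A *selection* is a family of sets $N_E\subseteq G_E$ such that:

- the facts of $N_E$ have distinct $E$-values and distinct $Y_E$-values;
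- $V_E\subseteq N_E[E]$;
- $N_E[p]\subseteq N_r[r]$ whenever $(p,r)$ is the exit of $E$.

**Lemma 5.** *The existence of a selection can be decided by one bipartite matching computation.*

*Proof.* The right vertices are the pairs $(E,y)$ with $y\in G_E[Y_E]$. The left vertices are the pairs $(E,v)$ with $v\in V_E$, and the pairs $(r,v)$ with $v\in G_E[p]$ for an exit $(p,r)$ of $E$.

Each fact of $G_E$ gives an edge from its $E$-value, if that is a left vertex, to its $Y_E$-value. A left vertex $(r,v)$ with $v\notin V_r$ arises from a unique $E$, and $Y_E=\{p\}$. Give it an extra edge to the right vertex $(E,v)$.

In a matching that covers the left side, the fact edges form a selection. Indeed, if a fact uses the right vertex $(E,v)$, then $(r,v)$ cannot use its extra edge. Conversely, a selection matches some left vertices through its facts, and the extra edges of all the others are available. ∎

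A selection serves the entries of one relation separately, so its union may contain conflicts. The next proof shows that they can always be removed.

**Theorem 6.** *If $\Sigma$ is routable, weak consistency is in PTIME.*

*Proof.* Reject if $D'$ contains a conflict. Delete from $D$ all facts that conflict with $D'$, compute $G$, and reject unless $D'\subseteq G$. Let $\mathcal P$ be the set of critical entries. Let $G_q$ consist of the facts of $G$ in $\mathrm{rel}(q)$, and let $V_q$ consist of the values that $D'$ requests at $q$. Accept exactly when a selection exists.

A sound superset $J$ of $D'$ gives a selection: for each $q$, take one fact of $J$ for each value in $J[q]$. Conversely, fix a selection, and write $N_q(v)$ for the fact of $N_q$ with value $v$ at $q$. We construct a sound superset of $D'$, which suffices by Lemma 1.

*Inner relations.* Call a relation *inner* if one of its entries $q$ has an exit $(p,r)$. Then $Y_q=\{p\}$, so by (W2) its entries lie in $\{q,p\}$. Call $q$ and $p$ its *sides*. No other position of the relation has a critical target.

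Join two sides if they belong to the same relation, or if they form an exit of an entry. Each side $p$ has at most one neighbour of the second kind. Indeed, by (W1) and (W3) there is at most one exit $(p,r)$ and at most one exit $(r',p)$. If both exist, then $r'=r$, since otherwise the entry with exit $(r',p)$ would also have the exit $(r',r)$.

This graph is a union of two matchings, so we can colour it properly with $0$ and $1$. The two sides of a relation get different colours. If the exit of a side leads to a side, those two have the same colour.

For a set $B\subseteq G$ and a colour $i$, generate a set $\Phi_i(B)$ as follows. Initially, the pairs $(v,q)$ with $q$ a critical side of colour $i$ and $v\in V_q$ are *wanted*. For each wanted pair with $v\notin B[q]$, add $N_q(v)$, and say that it was added *for* $q$. If $q$ has an exit $(p,r)$ and $r$ is a side, then $(N_q(v)[p],r)$ becomes wanted. The definition of a selection ensures that all these facts exist.

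Both maps $\Phi_i$ reverse inclusion. So $\Phi_1\circ\Phi_0$ is monotone on a finite lattice and has a fixpoint. This gives sets $B_0=\Phi_0(B_1)$ and $B_1=\Phi_1(B_0)$.

Facts added for the same side do not conflict. Facts added for opposite sides $q,p$ differ at both $q$ and $p$, by the fixpoint equations. Since $p\in Y_q$, they do not conflict either. Thus $B_0\cup B_1$ is conflict-free and meets all wanted pairs.

*Other relations.* For a critical entry $q$ of a relation that is not inner, call $(v,q)$ wanted if $v\in V_q$, or if a fact of $B_0\cup B_1$ requests it through the exit of the side it was added for.

Start with $M=\emptyset$ and process these entries one at a time. While $M$ misses a wanted pair $(v,q)$, insert $N_q(v)$ and delete the facts that conflict with it. A deleted fact is not in $N_q$, so the loop terminates. It agrees with the inserted fact on $Y_q$, and hence, by (W2), on all other entries. So pairs at earlier entries remain met.

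*Soundness.* The set $J=D'\cup B_0\cup B_1\cup M$ is conflict-free, because nothing in $G$ conflicts with $D'$. It meets all requests of $D'$, and all requests made through the exit of the entry for which a fact was added.

In a relation that has entries but is not inner, a position with a critical target must be the only entry. So every remaining request has the form $(v,r)$, where $N_q(v)$ was added for $q$ and $r$ is a critical target of $q$. The pair $(v,q)$ was wanted because some fact $\gamma\in J$ has $v$ at a position $p$ with target $q$.

If $r=p$, then $\gamma$ meets the request. Otherwise $r$ is a second critical target of $p$. Since exits are unique, $(v,q)$ was then requested by a fact of $D'$, which also requests $(v,r)$. Hence $J$ is sound. ∎

## 7 Query entailment

Throughout this section, $\Sigma$ is orderly. By (O4) and (O5), each critical entry starts a unique finite path of exits. We first treat a single relation, and then follow these paths.

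### 7.1 A single relation

Let $H$ be a set of facts of $\mathrm{rel}(q)$ and let $S$ be a set of values. Call $\beta\in H$ *marked* if $\beta[q]\in S$. We say that $H$ *can exclude $S$* if some conflict-free set of unmarked facts of $H$ conflicts with every marked fact.

**Lemma 6.** *Let $q$ be resolvable over $C$, and let the facts of $H$ agree on $C$. Whether $H$ can exclude $S$ is decidable in polynomial time. It is FO-definable from $H$ and $S$ if rule (C) is not used.*

*Proof.* A marked and an unmarked fact differ at $q$. Under rule (A) they never conflict, so $H$ can exclude $S$ exactly when it has no marked fact.

For the other rules, partition $H$ into nonempty *groups* by $\mathrm{cl}(X)$-value. Facts with the same $X$-value but in different groups conflict.

Under rule (B), facts with different $X$-values never conflict. So $H$ can exclude $S$ exactly when, for every $X$-value of a marked fact, some group with that $X$-value can exclude $S$. For the converse implication here, note that the witness within a group can be taken nonempty, and it then conflicts with all the other groups with that $X$-value. We recurse over $\mathrm{cl}(X)$.

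Under rule (C), a marked and an unmarked fact conflict exactly when they have the same $X$-value and lie in different groups. Call a fact *eligible* if its group has no marked fact. We must choose an eligible fact for each $X$-value of a marked fact. Facts with different $X$-values conflict exactly when they agree on $Y$. This is a bipartite matching problem. ∎

### 7.2 Blocked requests

Call a risky entry *special* if it has a critical target.

**Lemma 7.**

*(a) If $(p,r)$ is the exit of an entry, then $r$ has no critical target other than possibly $p$.*

*(b) A special entry $q$ has exactly one critical target, which is risky. Moreover, $\{q\}$ is a determinant, $q$ has no exit, and $q$ is the only entry of its relation.*

*(c) No exit of an entry leads to a special entry.*

*Proof.* (a) Another critical target would give a second exit through $p$.

(b) The rival $X$ of $q$ has an exit through $q$. By (O2), this exit is unique, $\{q\}$ is a determinant, and the critical target is thin and hence risky. The determinants $X$ and $\{q\}$ are disjoint. So every entry of the relation is risky and, by (O3), has no exit. An entry other than $q$ would have an exit through $q$.

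(c) Suppose $(p,q)$ is the exit of an entry $s$ and $q$ is special. By (a) and (b), $p$ is a risky entry. It has the critical target $q$, so it is special. But its relation has the further entry $s$, contradicting (b). ∎

Let $J$ be sound and let $q$ be critical. By recursion along the exit path, we say that $J$ *blocks* $(v,q)$ if $v\notin J[q]$ and every $\beta\in G$ with $\beta[q]=v$ satisfies one of the following:

- $\beta$ conflicts with a fact of $J$;
- $q$ has an exit $(p,r)$ and $J$ blocks $(\beta[p],r)$.

By induction along the path, every sound superset of $J$ then blocks $(v,q)$ as well. If $(v,q)$ is neither met nor blocked, some $\beta$ satisfies neither condition. We call it a *witness* for $(v,q)$.

**Lemma 8.** *Let $q$ be a critical entry with no critical target. Let $\mathcal U$ be a set of relations containing those on the exit path of $q$, and let $J$ be maximal among the sound sets of facts over $\mathcal U$. Then $J$ meets or blocks every pair $(v,q)$.*

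*Proof.* We use induction on the length of the path. Suppose $(v,q)$ is neither met nor blocked. Add a witness, and keep adding witnesses along the path until the next request is met or the path ends. None of these requests is blocked by $J$.

By Lemma 7(c), later risky entries have no critical target. By induction, $J$ already meets the requests there. So every addition after the first supplies a new value at an entry without rivals, and no conflict arises. By Lemma 7(a), all requests of the added facts are met. This contradicts maximality. ∎

**Lemma 9.** *A fact $\alpha\in G$ is missing from some repair if and only if some sound set conflicts with $\alpha$ or blocks a request of $\alpha$.*

*Proof.* Such a sound set extends to a repair, which omits $\alpha$. Conversely, let $J$ be a repair that neither conflicts with $\alpha$ nor blocks any of its requests. We show that $\alpha\in J$.

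First consider a request $(v,q)$ of $\alpha$, made at position $p$, with $q$ special. Let $r$ be the critical target of $q$. By Lemma 7(b), $\mathrm{rel}(r)\ne\mathrm{rel}(q)$.

Suppose $r=p$. Then $p$ is special, and this is the only request of $\alpha$. Adding $\alpha$, together with a witness for $(v,q)$ if needed, preserves soundness. So $\alpha\in J$.

Suppose $r\ne p$. Then $\alpha$ also requests $(v,r)$. If $r$ has no critical target, $J$ meets $(v,r)$ by Lemma 8. It then meets $(v,q)$, since a witness could otherwise be added. If $r$ has a critical target, that target is $q$. In this case $r$ is special and $J[q]=J[r]$. Again $J$ meets $(v,q)$, since witnesses for both pairs could otherwise be added together.

Using also Lemma 8, we may therefore assume that $J$ meets all requests of $\alpha$ at risky entries. Add $\alpha$, and serve its unmet requests one after another as in the proof of Lemma 8. Each addition supplies a new value at an entry without rivals.

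The first witness for a request $(v,q)$ also requests $v$ at the critical targets of $q$. Each of these is a position where $\alpha$ has $v$, or a position where $\alpha$ itself requests $v$. So the resulting set is sound, and $\alpha\in J$. ∎

**Lemma 10.** *Whether some sound set blocks a given pair $(v,q)$ is decidable in polynomial time. It is FO-definable from $G$ if rule (C) is never used in (O1).*

*Proof.* Suppose first that $q$ is not special. We decide more generally whether one sound set can block all pairs $(v,q)$ with $v$ in a given set $S$. We recurse along the exit path, which contains no special entry. Mark the facts of $G$ with a value of $S$ at $q$.

*Case 1: $q$ is not risky.* Let $(p,r)$ be its exit. A marked fact cannot conflict with an unmarked one. So $S$ can be blocked at $q$ exactly when the $p$-values of the marked facts can be blocked at $r$.

*Case 2: $q$ is risky and has no exit.* Facts of $\mathrm{rel}(q)$ make no requests, and Lemma 6 applies directly.

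*Case 3: $q$ is risky and has an exit $(p,r)$.* Let $H_w$ be the set of facts of $G$ with $w$ at $p$. By (O3), facts in different sets $H_w$ do not conflict. Let $S'$ be the set of those $w$ for which $H_w$ cannot exclude $S$. We claim that $S$ can be blocked at $q$ exactly when $S'$ can be blocked at $r$. Necessity is immediate from the definition of blocking.

For sufficiency, note that $p$ lies in every determinant, and no other position of its relation has a critical target. So $p$ is not a critical entry. By Lemma 7(a), $r$ has no critical target.

Let $\mathcal U$ be the set of relations on the exit path of $r$. By Lemma 7(a), their facts make requests only within $\mathcal U$. Also $\mathrm{rel}(q)\notin\mathcal U$: an entry of that relation on the path would differ from $p$, and would have the exit $(p,r)$, contradicting (O5).

Take a sound set that blocks $S'$, restrict it to $\mathcal U$, and extend it to a maximal sound set $J$ over $\mathcal U$. It still blocks $S'$. By Lemma 8, it meets or blocks every $(w,r)$. For each $w\in J[r]$ we have $w\notin S'$, so we can add a subset of $H_w$ that excludes $S$. The result is sound and blocks $S$. This proves the claim.

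If rule (C) is not used, each of these boundedly many steps is first-order. In that case there are also no special entries, since their relations have two determinants.

*Case 4: $q$ is special.* Let $X$ be its rival. Rule (C) applies with $Y=\{q\}$, and $q$ has no exit. By the proof of Lemma 6, a sound set blocks $(v,q)$ exactly when it has no marked fact and has an eligible fact for every $X$-value of a marked fact.

Let $\mathcal P$ consist of $X$ and the entries on its exit path. They are thin by (O2). Let $G_X$ be the set of eligible facts, and let $V_X$ be the set of $X$-values of marked facts. For the other ports, allow all facts of $G$ in their relations and require no values. A blocking set yields a selection, by taking one allowed fact for each value at each port.

Conversely, take an inclusion-minimal selection. Its ports belong to different relations. For $X$, this follows from Lemma 7(b) and (c). Suppose two entries on the path shared a relation, and let $(p,r)$ be the exit of the earlier one. By (O3), $p$ differs from the later entry, which is risky. So the later entry would have the same exit, contradicting (O5).

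The union of the selection is therefore conflict-free, and it meets all requests made along the path. An entry on the path has no critical target other than possibly the position through which it is reached. For the first entry this follows from Lemma 7(b), and for the others from Lemma 7(a). By minimality, each selected value at the entry occurs at that position. So the union is sound and blocks $(v,q)$. Lemma 5 completes the test. ∎

### 7.3 The algorithm

> **Algorithm Instance-Check** $(D,\alpha)$
>
> 1. Compute $G$. If $\alpha\notin G$, return false.
> 2. If some fact conflicting with $\alpha$ belongs to a sound set, return false.
> 3. If some request of $\alpha$ is blocked by a sound set, return false.
> 4. Return true.

**Theorem 7.** *If $\Sigma$ is orderly, $\mathsf{intRep}_\Sigma(D)$ is computable in polynomial time. If $\Sigma$ is strictly orderly, it is FO-definable.*

*Proof.* The algorithm is correct by Lemmas 1 and 9. Step 3 is Lemma 10.

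For step 2, let $\beta$ belong to a sound set. For each request of $\beta$, keep one fact of the set that meets it, and then one fact at each further entry of the exit path. As in the proof of Lemma 9, these facts form a sound set together with $\beta$. Its size is bounded in terms of $\Sigma$. So step 2 is first-order over $G$.

It remains to define $G$ in first-order logic when the links form no cycle. By recursion along links, call $(v,q)$ *supported* if some $\gamma\in D$ has $\gamma[q]=v$ and $(\gamma[p],r)$ is supported for every link $(p,r)$ of $q$. Let $G'$ consist of the facts $\beta\in D$ such that $(\beta[p],q)$ is supported for every position $p$ of $\beta$ and every target $q$ of $p$. This set is FO-definable, and $G\subseteq G'$ by induction.

Let $\beta\in G'$, and let $\gamma$ witness that $(\beta[p],q)$ is supported. Each target $r$ of $q$ is either $p$ or a target of $p$. In both cases $(\beta[p],r)$ is supported, in the first case by $\beta$ itself. Hence $\gamma\in G'$. So $G'$ satisfies the UINDs, and $G'=G$. ∎

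## 8 Conclusions

For every set of FDs with nonempty left-hand sides and UINDs, we have determined whether weak consistency and instance checking are tractable under tuple deletion, assuming P ≠ NP. We have also determined, unconditionally, when the intersection of the repairs is first-order definable. In all tractable cases, first-order queries, cascading deletion and bipartite matching suffice.

Our lower bound for instance checking is coNP-hardness. It is tight when the original UINDs are acyclic, and in general the problem lies in $\Pi^p_2$ [6, 16]. We have not separated these two levels for cyclic schemas, nor have we classified individual queries with joins under entailment in all repairs.

Two directions seem especially worthwhile. One is to determine how much of the weak consistency dichotomy survives for inclusion dependencies on several columns. The other is to combine the blocking test of Section 7 with the known techniques for self-join-free queries [11, 12].

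## References

[1] F. Afrati and P. Kolaitis. Repair checking in inconsistent databases: algorithms and complexity. *ICDT*, 2009.

[2] A. Amarilli and M. Benedikt. Finite open-world query answering with number restrictions. *LICS*, 2015.

[3] M. Arenas, L. Bertossi and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.

[4] B. ten Cate, G. Fontaine and P. Kolaitis. On the data complexity of consistent query answering. *ICDT*, 2012.

[5] A. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.* 13(2), 1984.

[6] J. Chomicki and J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Inf. Comput.* 197, 2005.

[7] S. Cosmadakis, P. Kanellakis and M. Vardi. Polynomial-time implication problems for unary inclusion dependencies. *J. ACM* 37(1), 1990.

[8] A. Gilad, A. Imber and B. Kimelfeld. The consistency of probabilistic databases with independent cells. *ICDT*, 2023.

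[9] M. Hannula and L. Hella. Complexity thresholds in inclusion logic. arXiv:1903.10706, 2019.

[10] M. Hannula and J. Wijsen. A dichotomy in consistent query answering for primary keys and unary foreign keys. *PODS*, 2022.

[11] P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM TODS* 42(2), 2017.

[12] P. Koutris and J. Wijsen. First-order rewritability in consistent query answering with respect to multiple keys. *PODS*, 2020.

[13] E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *ACM TODS* 45(1), 2020.

[14] E. Livshits, B. Kimelfeld and J. Wijsen. Counting subset repairs with functional dependencies. *J. Comput. Syst. Sci.* 117, 2021.

[15] Y. Mahmood, J. Virtema, T. Barlag and A.-C. Ngonga Ngomo. Computing repairs under functional and inclusion dependencies via argumentation. arXiv:2312.01973, 2023.

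[16] L. Marconi and R. Rosati. Consistent query answering for expressive constraints under tuple-deletion semantics. arXiv, July 2022.

[17] L. Marconi and R. Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.

[18] N. Mendelsohn and A. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10, 1958.

[19] J. Pym. The linking of sets in graphs. *J. London Math. Soc.* 44, 1969.

[20] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8(1), 1984.
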